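# The Hidden Dimension of a Factorial Table: Universal Realization and a Sharp Conditioning Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial experiment on a relaxing system records the optimal values $F(A)=\min_\sigma\{E_0(\sigma)+\sum_{i\in A}\Delta_i(\sigma)\}$ for all subsets $A$ of $m$ interventions. We ask how many hidden coordinates such a table can force. Without a bound on conditioning, it forces almost none. One coordinate realizes every table, two suffice when all increments $\Delta_i$ are convex, and weighted ridge logistic regression with two features and an intercept realizes every prescribed collection of interaction effects exactly. For convex increments we then determine the cost of a small state. With $L=m/(k-1)$, the least condition number that permits every table in dimension $k$ is $4^L/k$ up to a factor polynomial in $L$, uniformly for $2\le k\le m/\log_2m$. At condition number $m\le\kappa\le2^{o(m)}$, the required dimension is $(2+o(1))\,m/\log_2(m\kappa)$. The lower bound comes from a count that can be read from the table. It applies to random tables, and already to the table with equal positive pair effects and no higher effects.

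## 1 Introduction

A factorial experiment on a relaxing system returns a table of optimal values. Each intervention adds a term to an energy, the hidden state moves to the new minimum, and the experimenter records the value there.

Li (2026) studies these tables through their Möbius effects. In that framework the reduced value has curvature $-G^*H^{-1}G$ in the intervention amplitudes, where $H$ is the hidden Hessian and $G$ collects the gradients of the increments. Pair effects are integrals of this curvature over faces of the cube. The identity is tested on a 65-dimensional ridge logistic model with convex increments. Li also observes that one measured effect is compatible with several hidden models.

This leaves an inverse question: **what does the complete table reveal about the size of the hidden state?** A state with $k$ coordinates gives curvature of rank at most $k$ everywhere. One might therefore expect rich interactions to require many coordinates, and for quadratic energies with affine increments they do.

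For general smooth energies this expectation fails. There are low-dimensional models in which the $2^m$ configurations have different minimizers and the same optimal value. Once such a model exists, every entry of its table can be edited independently. With convex increments the construction has a cost in conditioning, and the table constrains dimension and conditioning jointly.

**Contributions.**

1. We prove that the least universal hidden dimension is one for unrestricted increments and two for convex increments ($m\ge3$). Three-parameter logistic regression is universal for all effects of order at least two (Theorem 1).
2. We bound the number of deep local minima of a table in terms of the dimension and condition number of any convex model that generates it (Theorem 2).
3. We show that this bound and the construction match, including their dependence on a growing dimension. This gives the universal dimension with its leading constant for $m\le\kappa\le2^{o(m)}$ (Theorem 3).

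**Scope.** The results concern exact optimal values at Boolean configurations. Models are smooth and globally strongly convex, with no quantitative bound on third derivatives. For $\kappa$ much smaller than $m$, our upper and lower bounds do not match.

## 2 Related Work and Position

**Hidden relaxation.** The model class and the forward curvature law are taken from Li (2026), who attributes that law to a companion paper. Li's identification results recover effects from responses. We take all effects as known and study the models consistent with them.

**Minimum-rank factor analysis.** The closest classical question is the Frisch problem. For quadratic $E_0$ and affine increments, the least hidden dimension is the least rank of a positive semidefinite matrix whose off-diagonal entries are the negated pair effects. That rank is $m-1$ when all pair effects are positive, and is generically at least $m-O(\sqrt m)$. See Shapiro (1982), and Ning et al. (2015) for the theorems of Reiersøl and Shapiro. Theorem 3 gives a nonlinear counterpart.

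**Representation by optimization.** Baes et al. (2008) represent continuous maps through parametric convex programs. Anthony et al. (2017) show that writing a general pseudo-Boolean function as the minimum of a quadratic takes $\Theta(2^{m/2})$ auxiliary binary variables. Elicitation complexity and calibration dimension bound the dimension of a report that must be optimal for a continuum of mixtures (Frongillo and Kash, 2015; Ramaswamy and Agarwal, 2014). Here only finitely many optimal values are prescribed, and the minimizers are free.

**Truncated convex sums.** The minimum of a table is the minimum of $E_0+\sum_i\min(\Delta_i,0)$, a problem studied by Liu and Jiang (2016) and Barratt et al. (2019). Liu and Jiang enumerate the cells cut out by the sets $\{\Delta_i\le0\}$, and obtain polynomial planar bounds when the boundaries cross boundedly often. General planar convex sets can form all $2^m$ cells (Grünbaum, 1975). Our lower bound uses the same sets, with conditioning in place of a crossing assumption.

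**Borrowed techniques.** Doubling a point set in convex position at successively smaller scales is familiar from Goldfarb cubes, which Gärtner et al. (2012) use to build exponential regularization paths. Cutting a convex body in a direction of large width is the setting of multidimensional binary search (Lobel et al., 2016). The lower bound combines monotonicity of subgradients with standard Gaussian chaining (Talagrand, 2014).

## 3 Tables, Models, and Realization Complexity

### 3.1 Tables and effects

A *table* is a function $F:2^{[m]}\to\mathbb R$. Its effects are
$$\zeta_T=\sum_{B\subseteq T}(-1)^{|T|-|B|}F(B).$$
We write $A\triangle B$ for symmetric difference, $A\oplus j=A\triangle\{j\}$, and $|\cdot|$ for the Euclidean norm of a vector.

### 3.2 Hidden models

A *model of dimension $k$* consists of $C^\infty$ functions $E_0,\Delta_1,\dots,\Delta_m$ on $\mathbb R^k$. Its energies $E_A=E_0+\sum_{i\in A}\Delta_i$ must satisfy, for some $\mu>0$ and $\kappa<\infty$,
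$$\mu I\preceq\nabla^2E_A(\sigma)\preceq\kappa\mu I\qquad\text{for all }A,\sigma.\tag{1}$$
We then call the model *$\kappa$-conditioned*. Let $\xi_A$ denote the minimizer of $E_A$. The model *realizes* $F$ if $E_A(\xi_A)=F(A)$ for every $A$. It is *convex* if every increment $\Delta_i$ is convex.

By (1), $E_0+\sum_iu_i\Delta_i$ is strongly convex for all $u$ in a neighborhood of $[0,1]^m$. Every model therefore satisfies the regular relaxation assumption of Li (2026). The logistic experiment of that paper is a convex model.

### 3.3 Realization complexity

Let $\kappa_k(F)$ be the infimum of the $\kappa$ for which a $\kappa$-conditioned convex model of dimension $k$ realizes $F$, with $\inf\varnothing=\infty$. Put
$$\kappa^\star(m,k)=\sup_F\kappa_k(F).$$
Let $k^\star(m,\kappa)$ be the least dimension in which $\kappa$-conditioned convex models realize all tables. Since the infimum ranges over all models, our lower bounds survive any linear preconditioning.

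## 4 Universal Realization in Low Dimension

**Theorem 1 (Universal realization).** Let $m\ge1$.

(i) *One coordinate.* For every $\kappa>1$, every table is realized by a $\kappa$-conditioned model of dimension one.

(ii) *Convex increments.* For integers $b\ge1$ and $1\le s<k$ with $b(k-s)\ge m$,
$$\kappa^\star(m,k)\le9k\left\lceil 2^b/s\right\rceil^2.\tag{2}$$
In particular, every table has a convex model of dimension two, and $\kappa^\star(m,2)\le18\cdot4^m$.

(iii) *Minimality.* For $m\ge3$, the table $(|A|-2)^2$ has no convex model of dimension one.

(iv) *Logistic regression.* Fix $\lambda>0$ and arbitrary real numbers $(\zeta_T)_{|T|\ge2}$. There are finite data sets $\mathcal D_0,\dots,\mathcal D_m$ of examples $(z,y,\omega)\in\mathbb R^2\times\{\pm1\}\times(0,\infty)$ such that
$$F(A)=\min_{w\in\mathbb R^2,\ b\in\mathbb R}\ \frac\lambda2(|w|^2+b^2)+\sum_{i\in A\cup\{0\}}\ \sum_{(z,y,\omega)\in\mathcal D_i}\omega\ln\!\left(1+e^{-y(z\cdot w+b)}\right)$$
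has exactly these effects of order at least two.

Appendix A contains the proof.

**Silent models.** Call a model *silent* if it realizes the zero table and its $2^m$ minimizers are distinct. The constructions all start from silent models. Because the minimizers are distinct, any second table can simultaneously be obtained as a smooth readout $R(\xi_A)$.

**Curvature rank is invisible at the vertices.** In part (i), $G^*H^{-1}G$ has rank at most one throughout the cube, yet the effects are arbitrary. Hence no test based on Boolean optimal values can reject a scalar hidden state under regular relaxation alone. Intermediate amplitudes can, because they give access to the curvature itself.

## 5 Deep Minima Constrain Dimension and Conditioning

Call $A$ a *deep minimum* of $F$ if
$$F(A\oplus j)-F(A)>F(A)-\min F\qquad\text{for every }j\in[m].$$
Every global minimizer with no tied neighbor qualifies. Let $W(F)$ be the number of deep minima.

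**Theorem 2 (Deep-minimum certificate).** There is an absolute constant $C$ with the following property. If a $\kappa$-conditioned convex model of dimension $2\le k\le m+1$ realizes $F$, then
$$W(F)\le m^2\left(Cm\sqrt{\frac{\kappa\ln(m+1)}{k}}\right)^{k-1}.\tag{3}$$

Appendix B contains the proof. Minimizers can cluster at arbitrarily many scales, so packing them directly gives no bound. We pack sums of unit normals to the sets $\{\Delta_j\le0\}$, which are insensitive to scale.

**The sign of a pair effect matters.** Put $h=\lfloor m/2\rfloor$ and $F_+(A)=(|A|-h)^2$. All pair effects of $F_+$ equal $2$, and all higher effects vanish. Its $\binom mh$ minimizers are deep, and they remain deep under any perturbation of the entries by less than $1/4$. In contrast,
$$-F_+(A)=\min_{\sigma\in\mathbb R}\{\sigma^2-2(|A|-h)\sigma\}$$
has a convex model with $k=\kappa=1$.

## 6 The Dimension–Conditioning Law

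**Theorem 3 (Dimension–conditioning law).** There are absolute constants $c,C>0$ such that the following hold.

(i) *Least condition number.* For $2\le k\le m+1$ and $L=m/(k-1)$,
$$\boxed{\ \frac{c}{L^9}\,\frac{4^L}{k}\ \le\ \kappa^\star(m,k)\ \le\ C\left(L^2\,\frac{4^L}{k}+k\right).\ }\tag{4}$$
The bounds agree up to a polynomial in $L$ whenever $k\le2^L$, and in particular whenever $k\le m/\log_2m$.

(ii) *Hard tables.* The lower bound in (4) holds for $\kappa_k(F)$ whenever $W(F)\ge2^m/(4m)$. This includes every $F$ with $\|F-F_+\|_\infty<1/4$. With probability tending to one as $m\to\infty$, it includes a table with independent uniform entries in $[0,1]$.

(iii) *Least dimension.* If $m\to\infty$ and $m\le\kappa\le2^{o(m)}$, then
$$\boxed{\ k^\star(m,\kappa)=(2+o(1))\,\frac{m}{\log_2(m\kappa)}.\ }\tag{5}$$

(iv) *Smaller condition numbers.* If $\kappa\to\infty$ and $\kappa\le m$, then
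$$(2-o(1))\frac m{\log_2(m\kappa)}\le k^\star(m,\kappa)\le(1+o(1))\frac m{\log_2\kappa}.$$

Appendix C contains the proof.

**Fixed dimension.** For fixed $k\ge2$, part (i) gives $\kappa^\star(m,k)=4^{m/(k-1)}m^{O(1)}$. The exponent involves $k-1$, consistent with the failure of dimension one.

**Coordinates cooperate.** By (5), each coordinate can serve about $\frac12\log_2\kappa+\frac12\log_2m$ interventions. A direct sum of blocks of bounded dimension achieves at most the first term, asymptotically. The second arises when many coordinates share a common pool of control coordinates (Appendix A.4). At $\kappa=m$, this halves the required dimension.

**Pairwise tables are already hard.** In the range $k\le2^L$, the order-two table $F_+$ needs the worst-case condition number up to a polynomial in $L$. Low interaction order makes a table cheap to identify, but need not make its hidden model simple.

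## 7 Discussion, Boundaries, and Conclusion

**What is settled.** The least universal dimension is known exactly for unrestricted and for convex increments. For $m\le\kappa\le2^{o(m)}$, it is known to leading order under a conditioning constraint. Its order is $m/\log\kappa$ whenever $m^\varepsilon\le\kappa\le2^{o(m)}$ for a fixed $\varepsilon>0$.

**The remaining range.** We do not determine the leading constant at $\kappa=m^\alpha$ with $\alpha<1$, or the order of growth at $\kappa=m^{o(1)}$. In particular, we do not know whether bounded conditioning forces dimension $\Omega(m)$. Theorem 2 gives $\Omega(m/\log m)$.

**Practical boundary.** The constructions use very fine spatial scales, and the logistic data may be numerous and heavily weighted. They show what a model class cannot exclude, and are not descriptions of typical training problems. The constant in (3) is too large to be informative in a three-factor experiment.

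**Conclusion.** Smoothness, strong convexity and convex increments place no restriction on a factorial table once two hidden coordinates are available. A claim that measured interactions require a large hidden state needs a further assumption. A bound on the condition number is one such assumption, and (4) measures its strength.

## 8 Reproducibility Statement

The results are theoretical and use no data or computation. Appendices A–C prove Theorems 1–3 in order. Auxiliary notation is local to each proof.

## A Proof of the Universal Realization Theorem

### A.1 From a silent model to every table

**Lemma 1.** Suppose a $\kappa$-conditioned silent model of dimension $k$ exists. Then for every $\kappa'>\kappa$, every table has a $\kappa'$-conditioned model of dimension $k$. The new model is convex if the silent one is.

*Proof.* Choose smooth functions $\chi_A$ with disjoint compact supports and $\chi_A=1$ near $\xi_A$. Set
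$$\widetilde E_0=TE_0+\sum_AF(A)\chi_A,\qquad\widetilde\Delta_i=T\Delta_i.$$
The added sum has Hessian norm at most some $M$ independent of $T$. The new Hessians thus lie between $(T\mu-M)I$ and $(T\kappa\mu+M)I$, and the model is $\kappa'$-conditioned for large $T$. The point $\xi_A$ remains critical for $\widetilde E_A$, so it is the minimizer. Its value is $F(A)$. ∎

### A.2 A silent model on the line

Fix $0<\varepsilon<1/16$ and put $x_A=\sum_{i\in A}\varepsilon^i\in[0,1/8)$. These points are distinct. Let $\chi$ be smooth, equal to one on $[-1/8,1/8]$, and supported in $(-1/4,1/4)$. Take $E_0(x)=x^2/2$ and the increments
$$\delta_i(x)=\sum_{B\subseteq[i-1]}\chi\!\left(\frac{x-x_B}{\varepsilon^{i-1}}\right)\left[\tfrac12\varepsilon^{2i}-\varepsilon^i(x-x_B)\right].$$

The centers in this sum are at least $\varepsilon^{i-1}/2$ apart, so the summands have disjoint supports. With $z=(x-x_B)/\varepsilon^{i-1}$, a summand equals $\varepsilon^{2i-2}\chi(z)(\varepsilon^2/2-\varepsilon z)$. Hence $|\delta_i''|\le C_\chi\varepsilon$ and $|E_A''-1|\le C_\chi m\varepsilon$.

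For $B=A\cap[i-1]$ we have $0\le x_A-x_B<\varepsilon^{i-1}/8$. Near $x_A$, therefore,
$$\delta_i(x)=\tfrac12(x-x_{B\cup\{i\}})^2-\tfrac12(x-x_B)^2.$$
Summing over $i\in A$ telescopes to $E_A(x)=\frac12(x-x_A)^2$ near $x_A$. For small $\varepsilon$ the model is silent, with condition number arbitrarily close to one. Lemma 1 proves part (i).

### A.3 Cone trees give silent convex models

A *cone tree* of depth $m$ and margin $\gamma\in(0,1]$ assigns nonzero vectors $d_{i,B},n_{i,B}\in\mathbb R^k$ to every $i\in[m]$ and $B\subseteq[i-1]$. They must satisfy
$$n_{i,B}\cdot d_{i,B}\ge\gamma|n_{i,B}||d_{i,B}|\tag{6}$$
and, for every $j<i$,
$$n_{i,B}\cdot d_{j,B\cap[j-1]}\ \begin{cases}<0,&j\in B,\\>0,&j\notin B.\end{cases}\tag{7}$$
Thus $d_{i,B}$ is the normal of the next cut. The witness $n_{i,B}$ lies in the cone left by the earlier cuts, away from the next one.

**Lemma 2.** A cone tree of margin $\gamma$ yields a $\kappa$-conditioned silent convex model of dimension $k$ for every $\kappa>4/\gamma^2$.

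*Proof.* **Local Hessians.** Rescale each pair so that $|n|=|d|$ and $n\cdot d=1$. Let $\mathcal H$ be the convex set of symmetric matrices with spectrum in $[\gamma/2,2/\gamma]$. We claim that some $H_{i,B}\in\mathcal H$ maps $d_{i,B}$ to $n_{i,B}$.

If $n=d$, take the identity. Otherwise let $\vartheta$ be their angle, and choose an orthonormal basis of their plane in which $d=|d|(1,0)$ and $n=|d|(\cos\vartheta,\sin\vartheta)$. Use
$$\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&(1+\sin^2\vartheta)/\cos\vartheta\end{pmatrix}$$
on the plane and the identity on its complement. This block has determinant one and trace $2/\cos\vartheta\le2/\gamma$, which proves the claim.

**Minimizers.** For scales $0<\varepsilon_{j+1}\le\theta\varepsilon_j$, define
$$\xi_A=-\sum_{j\in A}\varepsilon_j\,d_{j,A\cap[j-1]}.$$
If $j$ is the first index at which $B$ and $B'$ differ, then
$$\xi_B-\xi_{B'}=\pm\varepsilon_jd_{j,B\cap[j-1]}+O(\theta\varepsilon_j),$$
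with the minus sign exactly when $j\in B$. The tree is finite and (7) is strict. We may therefore fix $\theta$, depending only on the tree, so that all $\xi_A$ are distinct and
$$n_{i,B}\cdot(\xi_{B'}-\xi_B)<0\qquad\text{for distinct }B,B'\subseteq[i-1].\tag{8}$$

**Induction.** Fix a small $\eta>0$. We choose the scales and increments in order, modifying $E_0$ along the way. After stage $i$ we require:

- (a) Everywhere, $\nabla^2E_0$ is within operator distance $\eta$ of $\mathcal H$, and $0\preceq\nabla^2\Delta_j\preceq\eta I$ for $j\le i$.
- (b) Near each $\xi_B$ with $B\subseteq[i]$, the increments are affine and $E_0$ is quadratic with Hessian in $\mathcal H$.
- (c) For each such $B$, $E_B(\xi_B)=0$ and $\nabla E_B(\xi_B)=0$.

At stage zero take $E_0=|\sigma|^2/2$. Now assume stage $i-1$ is complete.

First we change the Hessian at each $\xi_B$, $B\subseteq[i-1]$, from its current value $H$ to $H_{i,B}$. Choose $r$ so that the closed balls of radius $r$ about these points are disjoint and (b) holds on them. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. With $z=\sigma-\xi_B$, add to $E_0$ the function
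$$\tfrac12\,\chi\big(\tau\ln(r/|z|)\big)\,z^\top(H_{i,B}-H)z.$$
It is smooth, vanishes for $|z|\ge r$, and is a quadratic form near $z=0$. The first two derivatives of the cutoff factor are $O(\tau/|z|)$ and $O(\tau/|z|^2)$. The Hessian of the added function is therefore $\chi(\cdot)(H_{i,B}-H)+O(\tau)$, uniformly in $z$. Since $\mathcal H$ is convex, a small $\tau$ preserves (a). Now $E_B=\frac12z^\top H_{i,B}z$ near $\xi_B$.

Next consider the convex Lipschitz function
$$\max_{B\subseteq[i-1]}n_{i,B}\cdot(\sigma-\xi_B).$$
By (8), only the term indexed by $B$ is active near $\xi_B$. Convolve it with a smooth even probability density of small support. The result $\phi_i$ is smooth and convex, has bounded Hessian, and still equals $n_{i,B}\cdot z$ near $\xi_B$.

Put $\Delta_i=\varepsilon_i\phi_i+\varepsilon_i^2/2$. On a neighborhood of $\xi_B$ that does not depend on $\varepsilon_i$,
$$E_B+\Delta_i=\tfrac12(z+\varepsilon_id_{i,B})^\top H_{i,B}(z+\varepsilon_id_{i,B}).$$
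Choose $\varepsilon_i$ small enough that it respects the ratio $\theta$, that $\nabla^2\Delta_i\preceq\eta I$, and that each $\xi_{B\cup\{i\}}=\xi_B-\varepsilon_id_{i,B}$ lies in its neighborhood. Then (a)–(c) hold at stage $i$.

At the end, all Hessians $\nabla^2E_A$ have spectrum in $[\gamma/2-\eta,\ 2/\gamma+(m+1)\eta]$. For small $\eta$ the model is $\kappa$-conditioned, and (c) makes it silent. ∎

### A.4 A cone tree with shared control coordinates

Write points of $\mathbb R^k$ as $(x,y)\in\mathbb R^s\times\mathbb R^{k-s}$. Let $p(t)\in[s]$ be congruent to $t$ modulo $s$, and put
$$a_t=\sum_{v=1}^te_{p(v)}\quad(0\le t\le2^b),\qquad q=\lceil2^b/s\rceil,\qquad\beta=\frac1{q\sqrt k}.$$
The entries of $a_t$ lie in $[0,q]$. When $x$ has positive entries, $a_t\cdot x$ is strictly increasing in $t$.

Each node carries integer intervals $[t_l^-,t_l^+]$ for $l\in[k-s]$. At the root they all equal $[0,2^b]$. They define the nonempty open cone
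$$P=\{(x,y):\ x>0,\quad\beta a_{t_l^-}\cdot x<y_l<\beta a_{t_l^+}\cdot x\ \text{ for all }l\}.$$
Choose an interval $l$ of length at least two, let $t$ be its midpoint, and cut with $d=(-\beta a_t,e_l)$. The two open halves of $P$ are the cones obtained by halving that interval. At level $i$, the negative half is the branch that includes $i$. Every branch admits $b(k-s)\ge m$ cuts, and every point of a node's cone satisfies (7).

For the witness take $n=(x,y)$ with $x=e_{p(t+1)}$ and $y_{l'}=\beta a_{t_{l'}^+}\cdot x$ for all $l'$. It lies in the closure of $P$, and
$$n\cdot d\ge\beta,\qquad|n|^2|d|^2\le\Big(1+\frac{k-s}k\Big)\Big(1+\frac sk\Big)\le\frac94.$$
Moving each witness slightly into its cone gives a cone tree of any margin below $2/(3q\sqrt k)$. Lemmas 1 and 2 yield (2). The planar bound is the case $k=2$, $s=1$, $b=m$. This proves part (ii).

### A.5 The obstruction on the line

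Suppose a convex model on $\mathbb R$ realizes $(|A|-2)^2$. If $|A|=2$, then $E_{A\oplus j}(\xi_A)\ge1>E_A(\xi_A)$. So $\Delta_j(\xi_A)$ is negative for $j\in A$ and positive for $j\notin A$.

One of $\xi_{\{1,2\}},\xi_{\{1,3\}},\xi_{\{2,3\}}$ lies between the other two, say $\xi_{\{2,3\}}$. Then $\Delta_1$ is negative at both ends of an interval and positive inside it. This contradicts convexity and proves part (iii).

### A.6 Exact logistic realization

Let $F$ be any table with the prescribed effects. Constants added to the losses change only effects of order at most one, so we allow them during the proof. With $\psi(z)=\ln(1+e^z)$, the weighted logistic losses are exactly the finite positive combinations of the functions $\psi(a\cdot w\pm b)$, $a\in\mathbb R^2$.

**A planar family.** Take the model of A.2 with $|\delta_i''|\le K:=1/(4m)$, and bumps $\chi_B$ as in Lemma 1. Choose $\tau>0$ so that
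$$f_t(x)=\tfrac14x^2+\sum_Bt_B\chi_B(x)$$
is convex for every $t\in Q=[-\tau,\tau]^{2^m}$. Write $w=(x,y)$ and $v=y-x^2/2$, and define
$$G_0^t=f_t(x)+\tfrac12y+M(-v)_+^{3/2},\qquad G_i=\delta_i(x)+\tfrac K2x^2-Ky.$$
The sum $G_A^t=G_0^t+\sum_{i\in A}G_i$ separates:
$$G_A^t=\Big[\tfrac12x^2+\sum_Bt_B\chi_B(x)+\sum_{i\in A}\delta_i(x)\Big]+\Big[(\tfrac12-K|A|)v+M(-v)_+^{3/2}\Big].$$

The first bracket is strictly convex and has minimum $t_A$ at $x_A$. Since $\frac12-K|A|\in[\frac14,\frac12]$, the second has a unique minimizer, whose position and value are both $O(M^{-2})$. Fix $M$ so large that $|\min G_A^t-t_A|\le\tau/4$ and the minimizer is interior to $D=[-1,1]^2$.

By compactness there is $g>0$ with $G_A^t\ge\min G_A^t+g$ on $\partial D$, for all $A$ and $t\in Q$. Fix $0<\eta<\min(g/6,\tau/12)$.

**Approximation by logistic losses.** On $D$, each of $G_0^t$ and $G_i$ is a uniform limit of functions of the form
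$$\text{constant}+\text{a finite positive combination of hinges }(a\cdot w+a_0)_+.$$
For affine terms, use a hinge with a large offset. For convex functions of $x$, use piecewise linear interpolation. For the remaining term, use Riemann sums in
$$(-v)_+^{3/2}=\frac3{4\sqrt2}\int_{-3}^3\big(\alpha x-y-\tfrac12\alpha^2\big)_+\,d\alpha\qquad(w\in D).$$
After perturbing zero offsets and rescaling, we may take every $a_0$ to be $\pm1$.

We have $|\psi(Nz)/N-z_+|\le(\ln2)/N$. For one large $N$ we thus obtain functions $\widehat G_i(w,b)$, and $\widehat G_0^t(w,b)$ for each vertex $t$ of $Q$, each a constant plus a weighted logistic loss. At $b=N$ each is within $\eta/(m+1)$ of its target on $D$.

Extend $\widehat G_0^t$ to all $t\in Q$ by multilinear interpolation. The interpolation weights are nonnegative and $G_0^t$ is affine in $t$, so the form and the error bound are preserved. Choose $h>0$ such that the sums $\widehat G_A^t$ are within $2\eta$ of $G_A^t$ on $D'=D\times[N-h,N+h]$, for all $A$ and $t$.

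**Fixing the intercept.** The logistic loss $\psi(b)+e^N\psi(-b)$ has its unique minimum at $b=N$. Subtract its minimum value and multiply by a large weight to get $\Pi\ge0$ with $\Pi(N)=0$ and $\Pi(N\pm h)\ge g$. Put
$$\widetilde G_A^t=\widehat G_A^t+\Pi(b)+\frac\lambda{2T}(|w|^2+b^2),$$
where $T\ge2\|F\|_\infty/\tau$ is large enough that the last term is at most $\eta$ on $D'$.

On $D'$, this convex function is within $3\eta$ of $G_A^t+\Pi$. The latter exceeds its minimum by at least $g>6\eta$ on $\partial D'$. Hence the global minimum of $\widetilde G_A^t$ is attained in $D'$ and is within $3\eta$ of $\min G_A^t$.

**Exactness.** The map $\Phi(t)=(\min\widetilde G_A^t)_A$ is continuous on $Q$, and $\|\Phi(t)-t\|_\infty\le\tau/2$. Therefore $t\mapsto t-\Phi(t)+F/T$ maps $Q$ into itself. Brouwer's theorem gives $t$ with $\Phi(t)=F/T$. Multiplying all energies by $T$ and discarding the constants proves part (iv). ∎

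## B Proof of the Deep-Minimum Certificate

Rescale $\sigma$ so that $\mu=1$, and shift $E_0$ so that $\min F=0$. Every $E_A$ is then nonnegative. Let $\mathcal W$ be the set of deep minima. We may assume $|\mathcal W|\ge2$, since the right side of (3) is at least one for large $C$. Let $J$ consist of the indices that belong to some but not all members of $\mathcal W$.

### B.1 Distance to the switching boundaries

For $A\in\mathcal W$ put $w_j(A)=E_{A\oplus j}(\xi_A)-F(A)$. Depth gives
$$w_j(A)>F(A)\ge0.\tag{9}$$
Thus $\Delta_j(\xi_A)=-w_j(A)<0$ for $j\in A$, and $\Delta_j(\xi_A)=w_j(A)>0$ otherwise. For every $D\subseteq[m]$,
$$E_D(\xi_A)=F(A)+\sum_{j\in A\triangle D}w_j(A).\tag{10}$$

For $j\in J$, the closed convex set $C_j=\{\Delta_j\le0\}$ is nonempty and proper. Its signed distance function, negative inside, is
$$\rho_j(\sigma)=\max_{|n|=1}\Big\{n\cdot\sigma-\sup_{z\in C_j}n\cdot z\Big\}.$$
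It is convex and has a unit subgradient $n_j(A)$ at $\xi_A$. Put $r_j(A)=|\rho_j(\xi_A)|>0$.

A nonnegative function $E$ with Hessian at most $\kappa I$ satisfies $|\nabla E|^2\le2\kappa E$. Its square root is therefore $\sqrt{\kappa/2}$-Lipschitz. At the point of $\partial C_j$ nearest to $\xi_A$, the energies $E_A$ and $E_{A\oplus j}$ agree. Consequently
$$\sqrt{F(A)+w_j(A)}-\sqrt{F(A)}\le\sqrt{2\kappa}\,r_j(A).$$
By (9), the left side is at least $\sqrt{w_j(A)}/(1+\sqrt2)$. Hence
$$\sqrt{w_j(A)}\le4\sqrt\kappa\,r_j(A).\tag{11}$$

### B.2 Disjoint cells for the normal sums

For $A,B\in\mathcal W$ define
$$s_A=\sum_{j\in J\setminus A}n_j(A),\qquad R(A,B)=\sum_{j\in A\triangle B}\big(r_j(A)+r_j(B)\big).$$
Then $|s_A|\le m$ and
$$(s_A-s_B)\cdot(\xi_A-\xi_B)\ge R(A,B).\tag{12}$$
Indeed, an index outside both sets contributes a nonnegative amount, by monotonicity of subgradients. An index $j\in B\setminus A$ contributes
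$$n_j(A)\cdot(\xi_A-\xi_B)\ge\rho_j(\xi_A)-\rho_j(\xi_B)=r_j(A)+r_j(B),$$
and the case $j\in A\setminus B$ is symmetric.

Assign to each $A\in\mathcal W$ an index in $J$ that minimizes $r_j(A)$. Some index $j_0$ is assigned to a subfamily $\mathcal W'$ with $|\mathcal W'|\ge|\mathcal W|/m$. For $A\in\mathcal W'$ put $n_A=n_{j_0}(A)$ and
$$K_A=\{z:\ z\cdot(\xi_B-\xi_A)<\tfrac12R(A,B)\ \text{ for all }B\in\mathcal W'\setminus\{A\}\}.$$

The convex sets $s_A+K_A$ are pairwise disjoint. If $s_A+z=s_B+z'$ with $z\in K_A$ and $z'\in K_B$, the left side of (12) would equal $(z'-z)\cdot(\xi_A-\xi_B)<R(A,B)$.

Moreover $n_A/4\in K_A$. For $B\in\mathcal W'\setminus\{A\}$, the subgradient inequality and the choice of $j_0$ give
$$n_A\cdot(\xi_B-\xi_A)\le r_{j_0}(A)+r_{j_0}(B)\le R(A,B).$$
This long direction is the source of the exponent $k-1$.

### B.3 A large cross-section by chaining

Fix $A\in\mathcal W'$. Let $Z$ be a standard Gaussian vector in $n_A^\perp$, and put $\ell=\ln(m+1)$. For $p\ge1$, the family $\mathcal B_p=\{D:|D\triangle A|<2^p\}$ has at most $e^{2^p\ell}$ members. Consider the event
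$$Z\cdot(\xi_D-\xi_{D'})\le3\sqrt{2^p\ell}\,|\xi_D-\xi_{D'}|\qquad\text{for all }p\ge1\text{ and }D,D'\in\mathcal B_p.\tag{13}$$
By a union bound, it fails with probability at most $\sum_{p\ge1}e^{-(5/2)2^p\ell}<1/4$. Markov's inequality gives $\Pr(|Z|>2\sqrt k)\le1/4$. So with probability at least $1/2$, both (13) and $|Z|\le2\sqrt k$ hold.

Take $B\in\mathcal W'\setminus\{A\}$. List $A\triangle B$ as $j_1,\dots,j_h$ so that $a_t=\sqrt{w_{j_t}(B)}$ is nonincreasing, and set $a_t=0$ for $t>h$. For $p\ge0$ define
$$D_p=A\triangle\{j_t:\ t<2^p,\ t\le h\},\qquad b_p=\Big(\sum_{t\ge2^p}a_t^2\Big)^{1/2}.$$
Then $D_0=A$, and $D_p=B$ for large $p$. If $D_p\ne B$, strong convexity, (10) and (9) give
$$\tfrac12|\xi_B-\xi_{D_p}|^2\le E_{D_p}(\xi_B)-F(D_p)\le F(B)+b_p^2\le2b_p^2.$$
Thus $|\xi_{D_{p+1}}-\xi_{D_p}|\le4b_p$ for every $p$.

Monotonicity of $(a_t)$ gives $b_p\le\sum_{q\ge p}2^{q/2}a_{2^q}$ and $\sum_{q\ge0}2^qa_{2^q}\le2\sum_ta_t$. Exchanging sums,
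$$\sum_{p\ge0}2^{p/2}b_p\le\frac1{1-2^{-1/2}}\sum_{q\ge0}2^qa_{2^q}\le7\sum_ta_t.$$
Both $D_p$ and $D_{p+1}$ lie in $\mathcal B_{p+1}$. On the event (13), telescoping and (11) yield
$$Z\cdot(\xi_B-\xi_A)\le12\sqrt{2\ell}\sum_{p\ge0}2^{p/2}b_p\le120\sqrt\ell\sum_ta_t\le480\sqrt{\kappa\ell}\,R(A,B).$$
This holds for all $B$ simultaneously.

Put $\tau=1/(1000\sqrt{\kappa\ell})$. With probability at least $1/2$, the vector $\tau Z$ lies in
$$S_A=K_A\cap n_A^\perp\cap\{|z|\le2\tau\sqrt k\}.$$
Its density is at most $(\sqrt{2\pi}\,\tau)^{1-k}$. Therefore $\operatorname{vol}_{k-1}(S_A)\ge\frac12(\sqrt{2\pi}\,\tau)^{k-1}$.

### B.4 Packing

The cone with base $S_A$ and apex $n_A/4$ lies in $K_A$ and has volume at least $(\sqrt{2\pi}\,\tau)^{k-1}/(8k)$. Since $k\le m+1$, it lies in the ball of radius $m$ about the origin.

After translation by $s_A$, these cones are disjoint subsets of the ball of radius $2m$. That ball has volume at most $(2m)^k(2\pi e/k)^{k/2}$. Hence
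$$|\mathcal W|\le m|\mathcal W'|\le16m^2\sqrt{2\pi ek}\left(\frac{2\sqrt e\,m}{\tau\sqrt k}\right)^{k-1}.$$
For $k\ge2$, the factor $16\sqrt{2\pi ek}$ is at most $100^{k-1}$. Substituting $\tau$ proves (3). ∎

## C Proof of the Dimension–Conditioning Law

### C.1 The upper bound

In (2), take
$$b=\lceil L\rceil+1,\qquad s=1+\left\lfloor\frac{k-1}{L+1}\right\rfloor.$$
Then $k-s\ge(k-1)L/(L+1)>0$, so $b(k-s)\ge m$. Also $s(L+2)>k$, so $s\ge k/(3L)$. Since $2^b\le4\cdot2^L$,
$$\kappa^\star(m,k)\le9k\left(\frac{12L2^L}k+1\right)^2\le2592\,L^2\frac{4^L}k+18k.$$

### C.2 The lower bound and the hard tables

Suppose $W(F)\ge2^m/(4m)$, and let a $\kappa$-conditioned convex model of dimension $k$ realize $F$. If $k>4^L$, the lower bound follows from $\kappa\ge1$.

Otherwise $m+1\le Lk\le L4^L$, so $\ln(m+1)\le2L$. We also have $m^{1/(k-1)}=(L(k-1))^{1/(k-1)}\le2L$. Taking $(k-1)$th roots in (3) gives
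$$2^L\le(4m^3)^{1/(k-1)}\,Cm\sqrt{2L\kappa/k}\le32CL^4\sqrt{2Lk\kappa}.$$
Thus $\kappa\ge c\,4^L/(kL^9)$.

If $\|F-F_+\|_\infty<1/4$ and $|A|=\lfloor m/2\rfloor$, then
$$F(A\oplus j)-F(A)>\tfrac12>F(A)-\min F.$$
So $W(F)\ge\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$. Together with C.1, this proves part (i).

For independent uniform entries, $A$ is deep whenever $F(A\oplus j)>2F(A)$ for all $j$. This event has probability
$$\int_0^{1/2}(1-2t)^m\,dt=\frac1{2m+2}.$$
Two such events are independent when their sets are at Hamming distance greater than two. The number that occur has mean $2^m/(2m+2)$ and variance at most $(m+1)^2$ times its mean. By Chebyshev's inequality, it exceeds $2^m/(4m)$ with probability tending to one. This proves part (ii).

### C.3 Solving for the dimension

Put $\Lambda=\log_2(m\kappa)$, which tends to infinity in parts (iii) and (iv).

For the lower bounds let $k=k^\star(m,\kappa)$. By Theorem 1(iii), $k\ge2$, and there is nothing to prove if $k>m+1$. Otherwise (4) gives $c\,4^L\le2L^9m\kappa$. Hence $L\le(\frac12+o(1))\Lambda$, and $k\ge(2-o(1))m/\Lambda$.

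For the upper bound in part (iii), fix $\varepsilon>0$ and take $k=1+\lceil(2+\varepsilon)m/\Lambda\rceil$. Then $k=o(m)$, so $k=o(\kappa)$. Also $L\le\Lambda/(2+\varepsilon)$, so
$$L^2\frac{4^L}k\le L^3\frac{4^L}m\le\Lambda^3\,2^{-\varepsilon\Lambda/(2+\varepsilon)}\,\kappa=o(\kappa).$$
By (4), $\kappa^\star(m,k)<\kappa$ for large $m$. Since $\Lambda=o(m)$, we have $k=(2+\varepsilon+o(1))m/\Lambda$. Letting $\varepsilon\to0$ proves (5).

For the upper bound in part (iv), put $b=\lfloor\log_2\kappa-3\log_2\log_2\kappa\rfloor$. Apply A.4 and Lemma 2 in dimension $(b+1)2^b$ with $s=2^b$. This gives a silent convex model on $b^22^b$ interventions. Its condition number is at most $10(b+1)2^b$, which is less than $\kappa$ for large $\kappa$.

A sum of copies on separate coordinates is again silent and convex, with the same condition number. Take $\lceil m/(b^22^b)\rceil$ copies and discard surplus interventions. Since $\kappa\le m$, the total dimension is at most
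$$\frac{m(b+1)}{b^2}+(b+1)2^b=(1+o(1))\frac m{\log_2\kappa}.$$
Lemma 1 completes the proof. ∎
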